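\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Sp}{\mathbb S_+}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}

\title{The Least Attainable Variance of the Global Minimum Variance Portfolio\\ for Spiked Models with Large and Small Spikes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the global minimum variance portfolio of $M$ assets estimated from $n$ Gaussian returns, with $M/n\to J\in(0,\infty)$. The covariance matrix has finitely many fixed spikes, above or below the bulk, and the empirical law of the eigenvector entries (the loadings) converges. For all but countably many $J$, we find the exact limit of the least out-of-sample variance attainable by any rule that does not know which asset carries which loading. One rule, which is not computationally efficient, attains this limit knowing only bounds on the spectrum and on the number of spikes. For bounded loadings and known parameters, a fast iteration approaches the limit whenever a fixed-point equation has a unique solution. For one spike with nonzero mean loading we obtain two consequences. Spectral corrections are strictly suboptimal whenever the limiting loadings are not Gaussian. A nearly riskless portfolio can be found if $1/J$ exceeds the information dimension of the loadings, and cannot be found if $1/J$ is smaller. The main step is a proof of the replica formula for the mutual information with spikes of both signs.
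\end{abstract}

\section{Introduction}

The global minimum variance portfolio (GMVP) is the one point of the Markowitz frontier \cite{Mar} that requires no forecast of expected returns. Its quality therefore measures how well risk can be learned from data. We begin by recalling it. Let $y_1,\dots,y_n\in\mathbb R^M$ be independent $N(\mu,\Sigma)$ returns. Minimizing $w^T\Sigma w$ subject to $w^T\one=1$ gives
\[
w(\Sigma)=\frac{\Sigma^{-1}\one}{\one^T\Sigma^{-1}\one}.
\]
The traditional estimator substitutes the sample covariance matrix $S$ for $\Sigma$. It is inconsistent when $M$ is comparable to $n$, and undefined when $M\ge n$.

Two kinds of remedy are in use. The first constrains or shrinks the weights \cite{JM03,FZY,BPS}. The second corrects the eigenvalues \cite{LW} or the leading eigenvector \cite{GPS} of $S$. The best spectral filter has recently been studied in the related regression problem \cite{LMS,LGH}. These results identify good or optimal members of a chosen family of rules.

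Li and Huang \cite{LH} apply spectral correction to a spiked model \cite{Joh} with spikes on both sides of the bulk. Large spikes describe common risk factors. Small spikes describe hedges, that is, combinations of assets with unusually low variance. Assuming $M/n\to J<1$ and that every spike produces a sample outlier, they derive the limiting variance of a two-parameter family of portfolios and minimize it. This leaves open how low the variance can be made by any method, and whether a hedge can be learned when $J>1$. In that range a small spike produces no outlier among the nonzero sample eigenvalues \cite{BS}.

This paper determines that lowest variance. We impose no form on the rule. We only ask that it have no advance knowledge of which asset is which, as in compound decision theory \cite{Rob}. This covers the portfolio rules above, including those with short-sale or gross-exposure constraints, which are not rotation equivariant. The answer is an explicit function of the solution of an $r\times r$ fixed-point equation, where $r$ is the number of spikes. It holds for Gaussian returns, fixed spikes of any sign and size, any limiting law of the loadings, and all but countably many $J$.

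The small spikes are the source of the difficulty. With large spikes only, the data are a low-rank signal plus independent Gaussian noise. The limiting mutual information of such models is known \cite{Mio,BM}, in great generality after the work of Chen, Mourrat and Xia \cite{CMX}. A small spike has no such representation \cite{BB}. For one small spike, Perry, Wein, Bandeira and Moitra \cite{PWBM} bounded the detection threshold and showed that PCA can be suboptimal. Formulas of the same shape as ours are known for single-index regression \cite{BKMMZ} and have been studied for multi-index regression \cite{Aub}. We know of no earlier proof for covariance models with small or mixed spikes and general loadings.

We follow the Hamilton--Jacobi approach of Mourrat \cite{Mou}. With spikes of both signs the nonlinearity of the equation is not convex. The method of \cite{CMX} handles this when the free energy is jointly convex in all its parameters, which is verified there by a computation specific to additive Gaussian noise. We show instead that the equation itself turns convexity in the space variable into joint convexity (Lemma \ref{lem:convex}). We then pass from mutual information to portfolio variance through the predictive law of the next return.

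Section \ref{sec:model} sets up the model and defines two rules. Section \ref{sec:main} states the limits. Section \ref{sec:comp} compares them with spectral methods, and Section \ref{sec:conc} concludes. The proofs are in the appendices.

\section{Label-Free Portfolios under the Spiked Model}\label{sec:model}

The covariance matrix is
\begin{equation}\label{eq:model}
\Sigma=\sigma^2\Big(I+\sum_{j=1}^r\lambda_jv_jv_j^T\Big)=\sigma^2\Big(I+\frac1MV\Lambda V^T\Big),
\end{equation}
where $v_1,\dots,v_r$ are orthonormal, $\Lambda=\operatorname{diag}(\lambda_j)$ and $V=\sqrt M(v_1,\dots,v_r)$. The $i$th row of $V$ is the \emph{loading} of asset $i$. A rule is a measurable function $\hat w$ of the returns with $\hat w^T\one=1$. With the loss $L(w,\Sigma)=Mw^T\Sigma w/\sigma^2$, define
\begin{equation}\label{eq:minimax}
\cR_M=\inf_{\hat w}\ \sup_{\Pi,\mu}\ \E_{\mu,\Pi\Sigma\Pi^T}\,L(\hat w,\Pi\Sigma\Pi^T),
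\end{equation}
where $\Pi$ ranges over permutation matrices and $\mu$ over $\mathbb R^M$. The rules in \eqref{eq:minimax} may use $\sigma^2$, $\Lambda$ and the unordered list of loadings.

Call a rule \emph{label-free} if it is permutation equivariant and unchanged by a common shift of the returns. Such a rule has constant risk in \eqref{eq:minimax}. Hence $\cR_M$ bounds its risk from below at the true $\Sigma$.

\subsection{A fixed-point equation}

Let $\Sp$ be the cone of positive semidefinite $r\times r$ matrices, and let $\cC=\{q:0\preceq q\preceq I\}$. Write $A\cdot B=\tr(A^TB)$. Let $P$ be a law on $\mathbb R^r$ with mean $m$ and $\int vv^TdP\preceq I$. For $h\in\Sp$, independent $v\sim P$ and $z\sim N(0,I)$, put
\[
I_P(h)=I(v;\,h^{1/2}v+z),\qquad q_P(h)=I-\E\operatorname{Cov}(v\mid h^{1/2}v+z),
\]
where $I(\cdot\,;\cdot)$ is mutual information. Then $mm^T\preceq q_P(h)\preceq I$. For $q\in\cC$ put
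\[
\Psi(q)=\tfrac12\big[\tr(\Lambda q)-\log\det(I+\Lambda q)\big],\qquad C(q)=(\Lambda^{-1}+q)^{-1},\qquad \Gamma(q)=\Lambda-C(q).
\]
Since $\Lambda\succ-I$, these functions are smooth near $\cC$, and
\[
2\nabla\Psi(q)=\Gamma(q)=\Lambda q^{1/2}(I+q^{1/2}\Lambda q^{1/2})^{-1}q^{1/2}\Lambda\succeq0 .
\]
The derivative of $\Gamma$ in direction $D$ is $C(q)DC(q)$, so $\Psi$ and $\Gamma$ are both nondecreasing. The second derivative of $\Psi$ at $0$ is $\frac12\tr(\Lambda D\Lambda D)$. It takes both signs when $\Lambda$ is indefinite.

With $\alpha=1/J$, consider the equation
\begin{equation}\label{eq:fp}
q=q_P\big(\alpha\Gamma(q)\big),\qquad q\in\cC .
\end{equation}
Give each solution the value
\begin{equation}\label{eq:value}
\Phi(q)=\alpha\Psi(q)+\tfrac12\,h\cdot(I-q)-I_P(h),\qquad h=\alpha\Gamma(q).
\end{equation}
Let $\cQ$ be the set of solutions of largest value, and let $\varphi(\alpha)$ be that value. Lemma \ref{lem:var} shows that $\cQ$ is nonempty and that $\varphi$ is convex. Call $J$ \emph{regular} if $\varphi$ is differentiable at $1/J$. All but countably many $J$ are regular. Finally, for $mm^T\preceq q\preceq I$ define
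\begin{equation}\label{eq:rho}
\rho(q)=\frac1{1-m^TC(q)m}=\frac{\det(I+\Lambda q)}{\det\big(I+\Lambda(q-mm^T)\big)} .
\end{equation}
Here $\rho(mm^T)=1+m^T\Lambda m$ is the limiting loss of equal weights, and $\rho(I)$ is that of the true GMVP.

\subsection{Two rules}\label{sec:rules}

Let $x_1,\dots,x_{n-1}$ be the Helmert contrasts of the returns. They are independent $N(0,\Sigma)$ vectors whatever $\mu$ is.

\emph{The mixture rule.} Fix an integer $K$ and put $\epsilon=1/\log M$. Let $\mathcal S_K$ be the set of matrices \eqref{eq:model} with $r\le K$ and spectrum in $[1/K,K]$. Write each of them as $\sigma^2I+UDU^T$, where $U$ has $K$ orthonormal or zero columns and $D$ is diagonal. Round $\sigma^2$ down to a multiple of $\epsilon/\sqrt M$, and each $D_{jj}$ down to a multiple of $\epsilon$. Round each entry of $U$ toward zero to the grid
\[
\{0\}\cup\{\pm(1+\epsilon)^l\epsilon/\sqrt M:\ l=0,1,\dots\}.
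\]
The rounded matrices form a finite union of permutation orbits. Take the prior that picks an orbit uniformly and then a member of it uniformly. Let $\tilde\Sigma_k$ be the posterior mean given $x_1,\dots,x_k$, and set
\begin{equation}\label{eq:mix}
\hat w_{\rm mix}=\frac1{\lceil\epsilon n\rceil}\sum_{k=n-\lceil\epsilon n\rceil}^{n-1}w(\tilde\Sigma_k).
\end{equation}
Averaging over sample sizes is the progressive mixture device of Yang and Barron \cite{YB}.

\emph{The iterative rule.} This rule uses $\sigma^2$, $\Lambda$ and $P$. Let $X$ be the matrix with rows $x_t^T/(\sigma\sqrt M)$. Define
\[
q_0=mm^T,\qquad C_t=C(q_t),\qquad h_t=\alpha\Gamma(q_t),\qquad q_{t+1}=q_P(h_t),\qquad
\eta_t(y)=\frac{\int v\,e^{y\cdot v-v^Th_tv/2}\,dP(v)}{\int e^{y\cdot v-v^Th_tv/2}\,dP(v)} .
\]
Starting from $\hat V_0=\one m^T$ and $\Omega_0=X\hat V_0$, compute
\begin{equation}\label{eq:amp}
\hat V_{t+1}=\eta_t\big((X^T\Omega_t-\alpha\hat V_t)C_t\big),\qquad
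\Omega_{t+1}=X\hat V_{t+1}-\Omega_tC_t(I-q_{t+1}),
\end{equation}
with $\eta_t$ applied to each row. Let $\hat w_t$ be the vector $\one-\hat V_tC_tm$, normalized to sum to one. Each step takes $O(nM)$ operations and $M$ evaluations of $\eta_t$. This is an approximate message passing algorithm. For large spikes, algorithms of this type underlie empirical Bayes PCA \cite{ZSF}.

\section{Limit of the Portfolio Risk and Optimal Rules}\label{sec:main}

\begin{assumption}\label{as1}
$M,n\to\infty$ and $M/n\to J\in(0,\infty)$.
\end{assumption}

\begin{assumption}\label{as2}
The number $r$, the variance $\sigma^2>0$ and the spikes $\lambda_j\in(-1,\infty)\setminus\{0\}$ are fixed.
\end{assumption}

The spikes need not be distinct, and they need not produce sample outliers.

\begin{assumption}\label{as3}
The empirical law $P_M$ of the rows of $V$ converges weakly to a law $P$.
\end{assumption}

Since $V^TV=MI$, Assumption \ref{as3} always holds along a subsequence. It implies $\int vv^TdP\preceq I$ and $m_M:=V^T\one/M\to m$.

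\begin{theorem}\label{th1}
Under Assumptions \ref{as1} to \ref{as3},
\[
\min_{q\in\cQ}\rho(q)\le\liminf\cR_M\le\limsup\cR_M\le\max_{q\in\cQ}\rho(q).
\]
If $J$ is regular, then $\rho$ is constant on $\cQ$, and
\[
\cR_M\longrightarrow\frac1{1-m^T(\Lambda^{-1}+q)^{-1}m}\qquad\text{for every }q\in\cQ .
\]
\end{theorem}

\begin{theorem}\label{th2}
Let Assumptions \ref{as1} to \ref{as3} hold, let $\mu=0$, and let the rows of $V$ be put in uniformly random order. For every $J$,
\[
\frac1M\,I(V;y_1,\dots,y_n)\longrightarrow\alpha\Psi(I)-\varphi(\alpha).
\]
If $J$ is regular, then for every $q\in\cQ$,
\[
\sigma^{-4}\,\E\big\|\Sigma-\E[\Sigma\mid y_1,\dots,y_n]\big\|_F^2\longrightarrow\tr\Lambda^2-\tr(\Lambda q\Lambda q).
\]
\end{theorem}

For $r=1$, Theorem \ref{th2} locates the estimation threshold for a spike of either sign. Indeed $\varphi'(\alpha)=\Psi(q)$ at regular points, and the error decreases with $n$. So the trivial error $\lambda^2$ can be improved on when $1/J$ exceeds the largest zero of $\varphi$, and cannot when $1/J$ is smaller.

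\begin{theorem}\label{th3}
Let Assumptions \ref{as1} to \ref{as3} hold and let $\Sigma\in\mathcal S_K$. The rule $\hat w_{\rm mix}$ is label-free, depends only on the data and $K$, and satisfies
\[
\limsup\E L(\hat w_{\rm mix},\Sigma)\le\max_{q\in\cQ}\rho(q).
\]
For regular $J$, its risk therefore has the same limit as $\cR_M$.
\end{theorem}

\begin{theorem}\label{th4}
Let Assumptions \ref{as1} to \ref{as3} hold, and let the entries of $V$ be bounded uniformly in $M$. For each fixed $t$,
\[
L(\hat w_t,\Sigma)\longrightarrow\rho(q_t)\quad\text{in probability}.
\]
The matrices $q_t$ increase to the least solution of \eqref{eq:fp}. If \eqref{eq:fp} has only one solution, then $\lim_t\rho(q_t)=\lim_M\cR_M$.
\end{theorem}

\section{Comparison with Spectral Methods}\label{sec:comp}

The comparisons in this section are analytic, and we report no simulations. We take $r=1$ and $m\ne0$, so that
\[
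\Gamma(q)=\frac{\lambda^2q}{1+\lambda q},\qquad \rho(q)=\frac{1+\lambda q}{1+\lambda(q-m^2)} .
\]
The function $\rho$ is strictly decreasing for either sign of $\lambda$.

\subsection{The cost of rotation equivariance}

Call a rule \emph{spectral} if it is a function of $S$ with $\hat w(OSO^T)=O\hat w(S)$ for every orthogonal $O$ that fixes $\one$. The rule of \cite{LH} is spectral. So are eigenvalue shrinkage, shrinkage toward equal weights, and shrinkage of the leading eigenvector toward $\one$.

\begin{corollary}\label{cor1}
Let Assumptions \ref{as1} to \ref{as3} hold with $r=1$ and $0<m^2<1$. Put $s=1-m^2$, and let $q_G$ be the unique root in $(0,1)$ of
\begin{equation}\label{eq:qG}
(1-q)(1+\lambda q+\alpha\lambda^2sq)=s(1+\lambda q).
\end{equation}
Every sequence of spectral rules has $\liminf\E L(\hat w,\Sigma)\ge\rho(q_G)$. If $P\ne N(m,s)$, then $\rho(q)<\rho(q_G)$ for every solution $q$ of \eqref{eq:fp}.
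\end{corollary}

For non-Gaussian $P$, the mixture rule therefore beats every spectral rule, at every $J$. For bounded loadings, the iterative rule does so after a fixed number of steps, even if \eqref{eq:fp} has several solutions. As a check, setting $s=1$ in \eqref{eq:qG} gives the roots $0$ and $(\lambda^2-J)/(\lambda(\lambda+J))$. The second is the eigenvector overlap $a_j$ used in \cite{LH}.

\subsection{Nearly riskless portfolios}

As $\lambda\downarrow-1$, the limiting loss $\rho(1)$ of the true GMVP tends to zero. Define
\[
d(P)=\liminf_{h\to\infty}\frac{2I_P(h)}{\log h}.
\]
This is R\'enyi's lower information dimension \cite{WV}. It is $0$ for finitely supported laws and $1$ for nondegenerate Gaussian laws. It is $\theta$ for a mixture of a finitely supported law and an absolutely continuous law of weight $\theta$.

\begin{corollary}\label{cor2}
Let $r=1$, fix $J$ and $P$ with $m\neq0$, and let $\lambda\downarrow-1$. If $1/J>d(P)$, then $\max_{\cQ}\rho\to0$. If $1/J<d(P)$, then $\min_{\cQ}\rho$ stays bounded away from zero.
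\end{corollary}

Here $M\to\infty$ first and $\lambda\downarrow-1$ afterwards. Take $0<m^2<1$. Since $q_G$ solves \eqref{eq:fp} for Gaussian $P$, the two corollaries show that no spectral rule finds a nearly riskless portfolio when $J>1$. The restriction $J<1$ in \cite{LH} thus marks a real barrier for spectral methods. It is not a barrier for the problem: if the loadings take finitely many values, such a portfolio can be found for every $J$.

\section{Conclusion}\label{sec:conc}

For Gaussian returns with finitely many fixed spikes of either sign, the least variance attainable by a label-free portfolio converges to $\rho(q)$, for all but countably many $J$. The limit depends on the law of the loadings, which spectral corrections use only through its mean. It can be reached without knowing the parameters, given bounds on the rank and the spectrum. It can be approached quickly when the parameters are known, the loadings are bounded and the fixed point is unique. We leave open whether an efficient rule can reach it when the least solution of \eqref{eq:fp} is not in $\cQ$.

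\appendix
\section{Proof of Theorems \ref{th1} and \ref{th2}}

We take $\sigma=1$. We write $\|\cdot\|$ for the operator norm, $\gamma_d$ for the standard Gaussian law on $\mathbb R^d$, and $e=\one/\sqrt M$. The letter $c$ denotes constants that do not depend on $M$.

We use the matrix I-MMSE relation \cite{PP,RPD}. For any input with finite second moments, $h\mapsto I(v;h^{1/2}v+z)$ is concave and $C^1$ on the positive semidefinite cone. Its gradient is half the mean posterior covariance, which is nonincreasing in $h$.

\subsection{The variational problem}

The function $\psi(h)=\frac12\tr h-I_P(h)$ is convex, with $\nabla\psi=\frac12q_P$. For $q\in\cC$, $\alpha\ge0$ and $R\in\Sp$, define
\[
\psi^*(q)=\sup_{h\in\Sp}\{\tfrac12h\cdot q-\psi(h)\}\in[0,\infty],\qquad
\Phi_{\alpha,R}(q)=\alpha\Psi(q)+\tfrac12R\cdot q-\psi^*(q).
\]
The function $\psi^*$ is convex and lower semicontinuous, so $\Phi_{\alpha,R}$ attains its maximum on $\cC$. By convexity of $\psi$,
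\begin{equation}\label{eq:dual}
\psi^*(q_P(h))=\tfrac12h\cdot q_P(h)-\psi(h).
\end{equation}
In particular $\Phi_{\alpha,0}$ agrees with \eqref{eq:value} on the solutions of \eqref{eq:fp}.

\begin{lemma}\label{lem:var}
(a) If $\psi(h)+\psi^*(q)=\frac12h\cdot q$, then $q\preceq q_P(h)$ and $\psi^*(q)=\psi^*(q_P(h))$.

(b) $\Phi_{\alpha,R}$ has a maximizer that satisfies $q=q_P(R+\alpha\Gamma(q))$. Hence $\cQ$ is the nonempty set of solutions of \eqref{eq:fp} that maximize $\Phi_{\alpha,0}$, and $\varphi(\alpha)=\max_{\cC}\Phi_{\alpha,0}$ is convex.
\end{lemma}

\begin{proof}
(a) The hypothesis gives $\psi(h')\ge\psi(h)+\frac12q\cdot(h'-h)$ for all $h'\in\Sp$. Differentiating at $h$ in positive semidefinite directions gives $q_P(h)\succeq q$. Differentiating in the directions $\pm h$ gives $h\cdot q_P(h)=h\cdot q$. Now use \eqref{eq:dual}.

(b) Let $q$ be a maximizer, and put $h=R+\alpha\Gamma(q)\in\Sp$ and $q^+=q_P(h)$. By convexity of $\psi^*$, as $s\downarrow0$,
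\[
0\ge\Phi_{\alpha,R}(q+s(q^+-q))-\Phi_{\alpha,R}(q)\ge s\big[\tfrac12h\cdot(q^+-q)-\psi^*(q^+)+\psi^*(q)\big]+o(s).
\]
With \eqref{eq:dual} this gives $\psi(h)+\psi^*(q)\le\frac12h\cdot q$. The reverse inequality always holds, so (a) applies. Since $\Psi$ is nondecreasing and $R\succeq0$, the matrix $q^+\succeq q$ is also a maximizer. Iterating gives an increasing sequence of maximizers. Its limit is a maximizer and a fixed point.
\end{proof}

\subsection{A Bayesian experiment with side information}

Put the rows of $V$ in uniformly random order and let $U=V/\sqrt M$. Then $U^TU=I$ and $U^Te=m_M$ surely. Given $V$, let $x_1,x_2,\dots$ be independent $N(0,\Sigma)$ vectors. Let $Y=VR^{1/2}+W$, where $W$ has independent standard normal entries. Write $\cD(k,R)=(x_1,\dots,x_k,Y)$.

We denote posterior expectation given $\cD(k,R)$ by $\langle\cdot\rangle$, and set
\[
\hat V=\langle V\rangle,\qquad\hat U=\langle U\rangle,\qquad\hat Q=\hat U^T\hat U,\qquad\bar\Sigma=\langle\Sigma\rangle .
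\]
Then $\hat U^Te=m_M$ and $m_Mm_M^T\preceq\hat Q\preceq I$.

Let $\Theta=I-(I+\Lambda)^{-1}$. The density of $N(0,I+\Lambda)$ with respect to $\gamma_r$ is $\chi(z)=\det(I+\Lambda)^{-1/2}e^{z^T\Theta z/2}$. The density of $\cD(k,R)$ with respect to the standard Gaussian law is
\[
Z=\E_{V'}\Big[\prod_{t\le k}\chi\big(V'^Tx_t/\sqrt M\big)\exp\big(V'R^{1/2}\cdot Y-\tfrac M2\tr R\big)\Big],
\]
where $V'$ has the law of $V$. Define $F_M(k/M,R)=M^{-1}\E\log Z$, and interpolate linearly in the first variable. Then
\begin{equation}\label{eq:MI}
MF_M(k/M,R)=k\Psi(I)+\tfrac M2\tr R-I(V;\cD(k,R)).
\end{equation}
Apply the I-MMSE relation conditionally on $x_1,\dots,x_k$, with signal-to-noise matrix $I_M\otimes R$. It shows that $F_M$ is convex in $R$ and that $2\nabla_RF_M=\E\hat Q\in\cC$.

Let $p=\langle N(0,\Sigma)\rangle$ be the predictive law of a new observation. The slope of $F_M(\cdot,R)$ on $[k/M,(k+1)/M]$ is
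\[
g_M(k,R)=\E\KL(p\,\|\,\gamma_M)\in[0,\Psi(I)].
\]
Suppose that one data set contains another, and mark quantities for the larger one with a prime. Then
\begin{equation}\label{eq:pyth}
g_M'-g_M=\E\KL(p'\,\|\,p)\ge0 .
\end{equation}
So $F_M$ is convex in its first variable. It is also Lipschitz, uniformly in $M$.

\begin{lemma}\label{lem:basic}
(a) Let $p,p'$ be mixtures of centered Gaussian laws whose covariances have norm at most $b$. Their second moment matrices satisfy $\|A-A'\|^2\le12b^2\KL(p'\|p)$.

(b) If $k=O(M)$ and $R$ is fixed, then $\operatorname{Var}\log Z=O(M)$.

(c) $F_M(0,R)\to\psi(R)$.
\end{lemma}

\begin{proof}
(a) For a unit vector $u$, the Cauchy--Schwarz inequality gives
\[
\Big|\int(u^Tx)^2(p-p')\Big|^2\le2\int(u^Tx)^4(p+p')\cdot\int(\sqrt p-\sqrt{p'})^2\le12b^2\KL(p'\|p).
\]

(b) By permutation symmetry, the conditional law of $Z$ given $V$ does not depend on $V$. So we may fix $V$. Let $X$ have rows $x_t^T$. The gradients of $\log Z$ in $X$ and $Y$ are $X\langle U\Theta U^T\rangle$ and $\hat VR^{1/2}$. Their squared Frobenius norms are at most $\|X\|^2\|\Theta\|_F^2$ and $M\tr R$. Since $\E\|X\|^2=O(M)$ and $\|\Sigma\|\le c$, the Gaussian Poincar\'e inequality gives the claim.

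(c) The map $P\mapsto I_P(R)$ is weakly continuous on laws with a common second moment bound. Indeed, the output densities $\phi$ converge pointwise, are bounded by one, and satisfy $0\le-\phi\log\phi\le|y|\phi+e^{-|y|}$. So the output entropies converge.

Subadditivity of entropy gives $I(V;Y)\le MI_{P_M}(R)$. For a lower bound, expand the entropy of $Y$ row by row, and condition row $i$ additionally on the first $i-1$ rows of $V$. This yields
\[
I(V;Y)\ge\sum_{i=1}^M\E I_{P_{M,i}}(R),
\]
where $P_{M,i}$ is the empirical law of the remaining $M-i+1$ rows of $V$. For $i\le(1-\delta)M$, this law has second moment at most $r/\delta$. It converges weakly to $P$ in probability, uniformly in $i$, because it is a sample of size at least $\delta M$ drawn without replacement. Drop the other terms, which are nonnegative, and let $\delta\downarrow0$. We obtain $I(V;Y)/M\to I_P(R)$. Now use \eqref{eq:MI}.
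\end{proof}

\subsection{The limiting equation}

Let $f$ be a locally uniform limit of $F_M$ along a subsequence. It is Lipschitz and convex in each of its two arguments, and $f(0,\cdot)=\psi$. Call $(\alpha,R)$ \emph{good} if $\alpha>0$, $R\succ0$ and $f$ is differentiable there. Almost every point is good.

Concentration of matrix overlaps under added side information goes back to Barbier \cite{Bar}. We need it at each good point, and give a direct proof.

\begin{lemma}\label{lem:conc}
Let $(\alpha,R)$ be good, $q=2\nabla_Rf(\alpha,R)$ and $k/M\to\alpha$. Along the subsequence, for the data $\cD(k,R)$,
\[
\E\|\bar\Sigma-I-\hat U\Lambda\hat U^T\|\to0,\qquad\E\|\hat Q-q\|\to0,\qquad g_M(k,R)\to\partial_\alpha f(\alpha,R)=\Psi(q).
\]
\end{lemma}

\begin{proof}
Convexity in each argument gives $\E\hat Q\to q$ and $g_M(k,R)\to\partial_\alpha f$. For $D\succeq0$ and $\delta>0$, let $Y'=V(\delta D)^{1/2}+W'$ with new Gaussian noise $W'$. The likelihood depends on $(Y,Y')$ only through $YR^{1/2}+Y'(\delta D)^{1/2}$. So observing $(\cD(k,R),Y')$ is equivalent to observing $\cD(k,R+\delta D)$.

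\emph{Step 1: the posterior covariance.} Let $\kappa$ be the largest eigenvalue of the posterior covariance of $V\in\mathbb R^{Mr}$, with unit eigenvector $u$. Take $D=I$. Linear regression on $u\cdot Y'$ lowers the conditional mean squared error for $u\cdot V$ by $\delta\kappa^2/(1+\delta\kappa)\ge\kappa-1/\delta$. Observing $Y'$ does not raise the error in the orthogonal directions. Hence
\[
\E\kappa\le\frac1\delta+2M\tr\big[\nabla_RF_M(k/M,R+\delta I)-\nabla_RF_M(k/M,R)\big].
\]
By convexity,
\[
\limsup_M\tr\nabla_RF_M(k/M,R+\delta I)\le\frac{f(\alpha,R+2\delta I)-f(\alpha,R+\delta I)}\delta,
\]
and the right side tends to $\frac12\tr q$ as $\delta\downarrow0$. Thus $\E\kappa=o(M)$. This proves the first claim, because
\[
\|\bar\Sigma-I-\hat U\Lambda\hat U^T\|=\|\langle(U-\hat U)\Lambda(U-\hat U)^T\rangle\|\le r\|\Lambda\|\kappa/M .
\]
Moreover $\langle\|A^T(U-\hat U)\|_F^2\rangle\le r^2\kappa/M$ for any $M\times r$ matrix $A$ with $\|A\|\le1$. So, for independent posterior draws $U_1,U_2$,
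\begin{equation}\label{eq:thermal}
\E\langle\|U_1^T\hat U-\hat Q\|^2\rangle\to0,\qquad\E\langle\|U_1^TU_2-\hat Q\|^2\rangle\to0 .
\end{equation}

\emph{Step 2: concentration of $\hat Q$.} Let $\ell$ be the conditional density of $Y'$ given $\cD(k,R)$, with respect to the standard Gaussian law. It is the ratio of the values of $Z$ with and without $Y'$. By Lemma \ref{lem:basic}(b),
\[
M^{-1}\log\ell\to\Delta:=f(\alpha,R+\delta D)-f(\alpha,R)\quad\text{in }L^1 .
\]
Another conditional probability density is
\[
\hat\ell=\exp\big(\hat V(\delta D)^{1/2}\cdot Y'-\tfrac12\delta M\,D\cdot\hat Q\big).
\]
Substituting for $Y'$ and using \eqref{eq:thermal} gives $M^{-1}\log\hat\ell=\frac\delta2D\cdot\hat Q+o(1)$ in $L^1$. Since $\E[\hat\ell/\ell]=1$, the positive part of $\log(\hat\ell/\ell)$ has mean at most one. Therefore
\[
\E|\log\ell-\log\hat\ell|\le\E(\log\ell-\log\hat\ell)+2 .
\]
Dividing by $M$, we get
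\[
\limsup_M\E\big|\tfrac\delta2D\cdot\hat Q-\Delta\big|\le\Delta-\tfrac\delta2D\cdot q=o(\delta).
\]
Divide by $\delta$ and let $\delta\downarrow0$. This gives $\E|D\cdot(\hat Q-q)|\to0$ for every $D\succeq0$, which is the second claim.

\emph{Step 3: one new observation.} For an $M\times r$ matrix $A$ with $\|A\|\le1$ and a function $\phi$ on $\mathbb R^r$, put
\[
(T_A\phi)(x)=\int\phi\big(A^Tx+(I-A^TA)^{1/2}\xi\big)\,d\gamma_r(\xi).
\]
This is $\E[\phi(z)\mid x]$ for jointly Gaussian $x\sim\gamma_M$ and $z\sim\gamma_r$ with cross-covariance $A$. So $T_A$ is a contraction from $L^a(\gamma_r)$ to $L^a(\gamma_M)$ for $a\ge1$. Tilting the law of $z$ by $\chi$ shows that $T_A\chi$ is the density of $N(0,I+A\Lambda A^T)$ with respect to $\gamma_M$. In particular $p$ has density $\langle T_U\chi\rangle$.

Let $\phi$ be bounded and continuous. Then $\int T_A\phi\,T_B\phi\,d\gamma_M=G(A^TB)$, where $G(Q)=\E\phi(z)\phi(z')$ for jointly Gaussian $z,z'\sim\gamma_r$ with cross-covariance $Q$. The function $G$ is uniformly continuous on $\{\|Q\|\le1\}$. By \eqref{eq:thermal},
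\[
\E\|\langle T_U\phi\rangle-T_{\hat U}\phi\|_{L^2(\gamma_M)}^2=\E\big\langle G(U_1^TU_2)-2G(U_1^T\hat U)+G(\hat Q)\big\rangle\to0 .
\]
Approximating $\chi$ in $L^1(\gamma_r)$ by its truncations gives $\E\|\langle T_U\chi\rangle-T_{\hat U}\chi\|_{L^1(\gamma_M)}\to0$.

Since $\Theta\prec I$, we have $\chi\in L^a(\gamma_r)$ for some $a>1$. Both densities have $L^a$ norm at most that of $\chi$. For each $\delta>0$, the function $x\log x$ is within $\delta(1+x^a)$ of a Lipschitz function on $[0,\infty)$. It follows that
\[
g_M(k,R)=\E\KL\big(N(0,I+\hat U\Lambda\hat U^T)\,\|\,\gamma_M\big)+o(1)=\E\Psi(\hat Q)+o(1)\to\Psi(q).\qedhere
\]
\end{proof}

\subsection{Joint convexity and the limit of the free energy}

\begin{lemma}\label{lem:convex}
Let $\mathcal O\subset\mathbb R^d$ be open and convex, and let $H\in C^1(\mathbb R^d)$ be Lipschitz. Let $f(t,x)$ be Lipschitz on $(0,\infty)\times\mathcal O$ and convex in $x$. If $\partial_tf=H(\nabla_xf)$ almost everywhere, then $f$ is jointly convex.
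\end{lemma}

\begin{proof}
Put $u=\nabla_xf$. By convexity in $x$, the distributions $\nu_{ij}=\partial_iu_j$ form a positive semidefinite matrix of Radon measures on $(0,\infty)\times\mathcal O$. So the spatial difference quotients of $u$, and hence those of $H(u)$, are bounded in $L^1_{\rm loc}$. Therefore $\partial_tu_i=\partial_iH(u)$ is also a Radon measure. Thus $u$ is locally of bounded variation in $(t,x)$.

We use Vol'pert's chain rule \cite[Theorem 3.96]{AFP}. For such $u$ and $H$, it provides a bounded Borel vector field $b$ such that
\[
\partial H(u)=\sum_jb_j\,\partial u_j\quad\text{as measures, for each }\partial\in\{\partial_t,\partial_1,\dots,\partial_d\}.
\]
Off the jump set of $u$, the field $b$ is $\nabla H$ at the approximate limit of $u$. On the jump set it is $\int_0^1\nabla H(su^++(1-s)u^-)\,ds$, where $u^\pm$ are the one-sided limits.

The same $b$ serves for all the partial derivatives. Applying the rule twice gives
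\[
\partial_t\partial_if=\sum_jb_j\nu_{ij},\qquad\partial_t^2f=\sum_ib_i\,\partial_tu_i=\sum_{i,j}b_ib_j\nu_{ij}.
\]
For every constant vector $(\tau,\xi)$, therefore,
\[
(\tau\partial_t+\xi\cdot\nabla_x)^2f=(\tau b+\xi)^T\nu\,(\tau b+\xi)\ge0 .
\]
A continuous function with positive semidefinite distributional Hessian is convex.
\end{proof}

\begin{lemma}\label{lem:hopf}
The whole sequence $F_M$ converges to $f(\alpha,R)=\max_{\cC}\Phi_{\alpha,R}$. At each good point, $2\nabla_Rf$ maximizes $\Phi_{\alpha,R}$.
\end{lemma}

\begin{proof}
Extend $\Psi$ from $\cC$ to a Lipschitz $C^1$ function of symmetric matrices. By Lemmas \ref{lem:conc} and \ref{lem:convex}, any subsequential limit $f$ is jointly convex. By continuity this holds on all of $[0,\infty)\times\Sp$. We now argue with supporting planes, as in the convex selection principle of \cite{CMX}.

Let $(\alpha,R)$ be good and $q=2\nabla_Rf(\alpha,R)$. The supporting plane at this point gives
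\[
\psi(h)=f(0,h)\ge f(\alpha,R)-\alpha\Psi(q)+\tfrac12q\cdot(h-R)\qquad\text{for all }h\in\Sp .
\]
This says that $f(\alpha,R)\le\Phi_{\alpha,R}(q)$. Since $f$ and $\max\Phi_{\alpha,R}$ are continuous in $(\alpha,R)$, we have $f\le\max\Phi_{\alpha,R}$ everywhere.

Conversely, fix $h\succ0$. Take good points tending to $(0,h)$ along which $2\nabla_Rf$ converges, say to $q$. Passing to the limit in the supporting planes gives
\[
f(\alpha,R)\ge\psi(h)+\alpha\Psi(q)+\tfrac12q\cdot(R-h)\qquad\text{for all }(\alpha,R).
\]
At $\alpha=0$ this forces $q=q_P(h)$, because $h$ is an interior point. By continuity, the inequality holds with $q=q_P(h)$ for all $h\in\Sp$. By \eqref{eq:dual} its right side is $\Phi_{\alpha,R}(q_P(h))$. Lemma \ref{lem:var}(b) now gives $f\ge\max\Phi_{\alpha,R}$. The limit does not depend on the subsequence, and both claims follow.
\end{proof}

Taking $R=0$ in \eqref{eq:MI} proves the first part of Theorem \ref{th2}.

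\subsection{Removing the side information}

Let $J$ be regular, $q\in\cQ$ and $h=\alpha\Gamma(q)$. The line $\alpha'\mapsto\Phi_{\alpha',0}(q)$ supports $\varphi=f(\cdot,0)$ at $\alpha$. Hence $\varphi'(\alpha)=\Psi(q)$.

We first approximate $q$ by gradients at good points. Choose good points $(\alpha_j,R_j)$ within distance $j^{-3}$ of
\[
\big((1-j^{-1})\alpha,\ j^{-1}h+j^{-2}I\big),
\]
and let $q^{(j)}=2\nabla_Rf(\alpha_j,R_j)$. Uniformly over $q'\in\cC$ with $\psi^*(q')<\infty$,
\[
\Phi_{\alpha_j,R_j}(q')=(1-j^{-1})\Phi_{\alpha,0}(q')+j^{-1}\big[\tfrac12h\cdot q'-\psi^*(q')\big]+\tfrac12j^{-2}\tr q'+O(j^{-3}).
\]
The left side is maximized by $q^{(j)}$. The matrix $q=q_P(h)$ maximizes both $\Phi_{\alpha,0}$ and the bracket, whose maximum is $\psi(h)$. Comparing the values at $q^{(j)}$ and $q$ gives
\[
0\le\psi(h)+\psi^*(q^{(j)})-\tfrac12h\cdot q^{(j)}\le\frac{\tr q^{(j)}-\tr q}{2j}+O(j^{-2}).
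\]
So any limit point $q'$ of $q^{(j)}$ satisfies $\tr q'\ge\tr q$. By lower semicontinuity and Lemma \ref{lem:var}(a), it also satisfies $q'\preceq q$. Hence $q^{(j)}\to q$.

Let $k/M\to\alpha$ and $k_j=\lfloor\alpha_jM\rfloor$. For large $j$ we have $\alpha_j<\alpha$. The data $x_1,\dots,x_{k_j}$ are then contained in both $\cD(k,0)$ and $\cD(k_j,R_j)$, once $M$ is large. By \eqref{eq:pyth} and Lemma \ref{lem:basic}(a),
\[
\E\|\bar\Sigma(k,0)-\bar\Sigma(k_j,R_j)\|^2\le c\,\big[g_M(k,0)+g_M(k_j,R_j)-2g_M(k_j,0)\big].
\]
As $M\to\infty$, the first two terms in the bracket tend to $\varphi'(\alpha)$ and $\Psi(q^{(j)})$. Also $\liminf_M g_M(k_j,0)$ is at least the left derivative of $\varphi$ at $\alpha_j$. All three quantities tend to $\Psi(q)$ as $j\to\infty$. With Lemma \ref{lem:conc} we conclude that
\begin{equation}\label{eq:key}
\lim_{j\to\infty}\limsup_{M\to\infty}\E\|\bar\Sigma(k,0)-I-\hat U_j\Lambda\hat U_j^T\|=0 .
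\end{equation}
Here $\hat U_j$ is the posterior mean given $\cD(k_j,R_j)$. It satisfies $\hat U_j^Te=m_M$, and $\hat U_j^T\hat U_j\to q^{(j)}$ in probability.

Given $x_1,\dots,x_k$, the posterior expected loss of $w$ is $Mw^T\bar\Sigma w$. So the Bayes rule is $w(\bar\Sigma)$, and its risk is
\[
B_M(k)=\E\,\big(e^T\bar\Sigma(k,0)^{-1}e\big)^{-1}.
\]
All the matrices concerned have spectrum in a fixed compact subset of $(0,\infty)$. There $A\mapsto(e^TA^{-1}e)^{-1}$ is Lipschitz in operator norm. Woodbury's identity gives
\[
e^T(I+\hat U_j\Lambda\hat U_j^T)^{-1}e=1-m_M^TC(\hat U_j^T\hat U_j)m_M .
\]
Hence \eqref{eq:key} implies $B_M(k)\to\rho(q)$. Since $q\in\cQ$ was arbitrary, $\rho$ is constant on $\cQ$.

For an arbitrary $J$, note that $B_M$ is nonincreasing in $k$, and compare with regular values $\alpha'<\alpha<\alpha''$. As these tend to $\alpha$, limit points of their optimal solutions solve \eqref{eq:fp} and maximize $\Phi_{\alpha,0}$. They therefore lie in $\cQ$. So, whenever $k/M\to\alpha$,
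\begin{equation}\label{eq:sandwich}
\min_{\cQ}\rho\le\liminf B_M(k)\le\limsup B_M(k)\le\max_{\cQ}\rho .
\end{equation}

Taking $\mu=0$ and averaging over $\Pi$ gives $\cR_M\ge B_M(n)$. The Bayes rule applied to the $n-1$ contrasts is label-free, so its risk is constant and $\cR_M\le B_M(n-1)$. This proves Theorem \ref{th1}.

Finally, $\E\|\Sigma-\bar\Sigma\|_F^2=\tr\Lambda^2-\E\|\bar\Sigma-I\|_F^2$. Both $\bar\Sigma-I$ and $\hat U_j\Lambda\hat U_j^T$ have trace norm at most $\sum_i|\lambda_i|$. So their squared Frobenius norms differ by at most $c$ times their distance in operator norm. By \eqref{eq:key}, $\E\|\bar\Sigma-I\|_F^2\to\tr(\Lambda q\Lambda q)$ for regular $J$. This completes the proof of Theorem \ref{th2}. \qed

\section{Proof of Theorem \ref{th3}}

Constants now depend on $K$ and $J$, and $\sigma$ is arbitrary. Rounding changes each entry of $U$ by at most $\max(\epsilon/\sqrt M,\epsilon|U_{ij}|)$. So every $\Sigma\in\mathcal S_K$ has a rounded version $\Sigma'$ with $\|\Sigma-\Sigma'\|_F\le c\epsilon$. For large $M$, all rounded matrices have spectrum in $[1/(2K),2K]$. It follows that
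\[
\KL\big(N(0,\Sigma)\,\|\,N(0,\Sigma')\big)\le c\epsilon^2 .
\]
The grid has $O(\log^2M)$ points in $[-1,1]$, so a rounded $U$ has $O(\log^{2K}M)$ possible rows. Its orbit is determined by how often each row occurs. Hence the number $N$ of orbits satisfies $\log N=O(\log^{2K+1}M)$.

Consider $n$ centered Gaussian observations. Let $\mathbb P$ and $\mathbb P'$ be their laws under the uniform priors on the orbits of $\Sigma$ and $\Sigma'$. Let $\tilde{\mathbb P}\ge\mathbb P'/N$ be their law under the prior of Section \ref{sec:rules}. Let $p_k$ and $\tilde p_k$ be the predictive laws under $\mathbb P$ and $\tilde{\mathbb P}$ after $k$ observations. The chain rule and the joint convexity of relative entropy give
\[
\sum_{k=0}^{n-1}\E_{\mathbb P}\KL(p_k\,\|\,\tilde p_k)=\KL(\mathbb P\,\|\,\tilde{\mathbb P})\le\log N+\KL(\mathbb P\,\|\,\mathbb P')\le\log N+cn\epsilon^2\le cn\epsilon^2 .
\]
Let $\bar\Sigma_k$ be the posterior mean under $\mathbb P$. By Lemma \ref{lem:basic}(a), the average of $\E_{\mathbb P}\|\bar\Sigma_k-\tilde\Sigma_k\|$ over the $\lceil\epsilon n\rceil$ values of $k$ in \eqref{eq:mix} is at most $c\sqrt\epsilon$. The spectral bounds give
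\[
M\,w(\tilde\Sigma_k)^T\bar\Sigma_k\,w(\tilde\Sigma_k)\le(e^T\bar\Sigma_k^{-1}e)^{-1}+c\|\bar\Sigma_k-\tilde\Sigma_k\| .
\]
Since $L$ is convex in $w$ and $B_M$ is nonincreasing, the Bayes risk of $\hat w_{\rm mix}$ is at most
\[
B_M(n-\lceil\epsilon n\rceil)+c\sqrt\epsilon .
\]
The prior of Section \ref{sec:rules} is permutation invariant, so the rule is label-free. Its risk at $\Sigma$ therefore equals its Bayes risk. Now apply \eqref{eq:sandwich}. \qed

\section{Proof of Theorem \ref{th4}}

Take $\sigma=1$. Bounded loadings give $\int vv^TdP=I$, so $q_0=q_P(0)$. The map $q\mapsto q_P(\alpha\Gamma(q))$ is continuous and nondecreasing, and its values dominate $q_0$. Hence $q_t$ increases to its least fixed point. Each $\eta_t$ is smooth and Lipschitz, since its Jacobian is a posterior covariance under a law of bounded support.

Write $X=A\Sigma^{1/2}$, where $A$ has independent $N(0,1/M)$ entries. With $B=(I+\Lambda)^{1/2}$ we have $\Sigma^{1/2}=I+V(B-I)V^T/M$. Consider the auxiliary iteration started from $\tilde V_0=\one m^T$ and $\omega_0=Af_0$:
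\begin{align*}
f_t&=\tilde V_t+V(B-I)q_t, & \xi_{t+1}&=(A^T\omega_t-\alpha f_t)C_t,\\
\tilde V_{t+1}&=\eta_t(Vh_t+\xi_{t+1}), & \omega_{t+1}&=Af_{t+1}-\omega_tC_tb_{t+1}.
\end{align*}
Here $b_{t+1}$ is the limit of the average Jacobian of the rows of $f_{t+1}$ with respect to the rows of $\xi_{t+1}$.

This is a matrix-valued approximate message passing iteration with Lipschitz row maps. The state evolution theorem \cite{JaM,GB} gives the following. Averages of pseudo-Lipschitz functions of order two over the rows of $(V,\xi_{t+1})$ converge in probability to expectations under independent $v\sim P$ and
\[
\xi\sim N\Big(0,\ \alpha\,C_t\big(\lim f_t^Tf_t/M\big)C_t\Big).
\]

We show by induction that, in probability,
\begin{equation}\label{eq:se}
V^T\tilde V_t/M\to q_t,\qquad\tilde V_t^T\tilde V_t/M\to q_t,\qquad\tilde V_t^T\one/M\to m .
\end{equation}
This is clear for $t=0$. If it holds at $t$, then $f_t^Tf_t/M\to q_t+q_t\Lambda q_t$. The identities
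\[
C_t(q_t+q_t\Lambda q_t)C_t=\Lambda q_tC_t=\Gamma(q_t)
\]
show that $\xi$ has covariance $h_t$. Thus $\eta_t(h_tv+\xi)=\E[v\mid h_tv+\xi]$. This gives \eqref{eq:se} at $t+1$, together with $b_{t+1}=I-q_{t+1}$ and $V^T\xi_{t+1}/M\to0$.

Write $\approx$ for equality up to $o_P(\sqrt M)$ in Frobenius norm, and recall that $\|A\|=O_P(1)$. By \eqref{eq:se}, $\Sigma^{1/2}\tilde V_t\approx f_t$ and $\Sigma^{1/2}f_t\approx\tilde V_t+V\Lambda q_t$. We also have $\Sigma^{1/2}\xi_{t+1}\approx\xi_{t+1}$. Suppose that $\hat V_t\approx\tilde V_t$ and $\Omega_t\approx\omega_t$, which is true at $t=0$. Then
\[
(X^T\Omega_t-\alpha\hat V_t)C_t\approx\Sigma^{1/2}(\xi_{t+1}+\alpha f_tC_t)-\alpha\tilde V_tC_t\approx\xi_{t+1}+Vh_t .
\]
By \eqref{eq:amp}, $\hat V_{t+1}\approx\tilde V_{t+1}$, and then $\Omega_{t+1}\approx\omega_{t+1}$. So \eqref{eq:se} holds for $\hat V_t$ as well.

Put $u=e-\hat V_tC_tm/\sqrt M$. In probability,
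\[
e^Tu\to1-m^TC_tm=1/\rho(q_t),\qquad U^Tu\to m-q_tC_tm=\Lambda^{-1}C_tm .
\]
Therefore
\[
u^T\Sigma u=|u|^2+(U^Tu)^T\Lambda(U^Tu)\to1-2m^TC_tm+m^TC_t(q_t+\Lambda^{-1})C_tm=1/\rho(q_t).
\]
Hence $L(\hat w_t,\Sigma)=u^T\Sigma u/(e^Tu)^2\to\rho(q_t)$. The last assertion of the theorem follows from Theorem \ref{th1}. \qed

\section{Proof of Corollaries \ref{cor1} and \ref{cor2}}

\begin{proof}[Proof of Corollary \ref{cor1}]
Let $D(q)$ be the left side of \eqref{eq:qG} minus the right side. It is a polynomial of degree at most two, with $D(0)=m^2>0$ and $D(1)=-s(1+\lambda)<0$. So it has exactly one root $q_G$ in $(0,1)$, and on $[0,1]$ it is negative exactly when $q>q_G$. For $P=N(m,s)$ we have $1-q_P(h)=s/(1+hs)$, so \eqref{eq:fp} is the equation $D(q)=0$.

Two unit vectors with the same inner product with $e$ are related by an orthogonal map that fixes $e$. So the risk of a spectral rule depends on $V$ only through $m_M$. We may therefore replace $V$ by $m_M\one+(1-m_M^2)^{1/2}\zeta$, where $\zeta$ is the vector of normal quantiles, centered and scaled so that $|\zeta|^2=M$. These loadings have the limit law $N(m,s)$. Spectral rules are label-free, so Theorem \ref{th1} gives the lower bound $\rho(q_G)$.

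Now let $P\ne N(m,s)$. Its variance is at most $s$. Among such laws with mean $m$, the law $N(m,s)$ is the unique one with the largest mean squared error at any $h>0$ \cite{GWSV}. That is, $1-q_P(h)<s/(1+hs)$. A solution $q$ of \eqref{eq:fp} has $q\ge m^2>0$, so $h=\alpha\Gamma(q)>0$. Hence $D(q)<0$, which gives $q>q_G$ and $\rho(q)<\rho(q_G)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor2}]
For $\lambda<0$ we have $\rho(q)=(1+\lambda q)/(1+\lambda q+|\lambda|m^2)$. So it suffices to study $1+\lambda q$ for $q\in\cQ$. Estimating $v$ by $h^{-1/2}(h^{1/2}v+z)$ shows that $0\le h(1-q_P(h))\le1$.

Suppose that $\alpha>d(P)$. For any $h>0$ we have $1+\lambda q_P(h)\le1+\lambda+1/h$. By \eqref{eq:dual},
\[
\varphi(\alpha)\ge\Phi_{\alpha,0}(q_P(h))\ge-\frac\alpha2-\frac\alpha2\log\Big(1+\lambda+\frac1h\Big)-I_P(h).
\]
Since $\frac\alpha2\log h-I_P(h)$ is unbounded above, $\varphi(\alpha)\to\infty$ as $\lambda\downarrow-1$. For $q\in\cQ$ we also have
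\[
\varphi(\alpha)\le\alpha\Psi(q)\le-\frac\alpha2\log(1+\lambda q).
\]
So $1+\lambda q\to0$ uniformly over $\cQ$.

Suppose that $\alpha<d(P)$. Let $q\in\cQ$ and $h=\alpha\lambda^2q/(1+\lambda q)$. We have $\varphi(\alpha)\ge\Phi_{\alpha,0}(q_P(0))\ge0$ and $q\ge m^2$. So \eqref{eq:value} gives
\[
0\le\frac\alpha2\log\frac h{\alpha\lambda^2m^2}+\frac12-I_P(h).
\]
The right side tends to $-\infty$ as $h\to\infty$, uniformly in $\lambda\le-\frac12$. Hence $h$ stays bounded, and $1+\lambda q\ge\alpha\lambda^2m^2/h$ stays bounded away from zero.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Mar} H. Markowitz. Portfolio selection. \emph{J. Finance} 7 (1952).
\bibitem{JM03} R. Jagannathan, T. Ma. Risk reduction in large portfolios: why imposing the wrong constraints helps. \emph{J. Finance} 58 (2003).
\bibitem{FZY} J. Fan, J. Zhang, K. Yu. Vast portfolio selection with gross-exposure constraints. \emph{J. Amer. Statist. Assoc.} 107 (2012).
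\bibitem{BPS} T. Bodnar, N. Parolya, W. Schmid. Estimation of the global minimum variance portfolio in high dimensions. \emph{European J. Oper. Res.} 266 (2018).
\bibitem{LW} O. Ledoit, M. Wolf. Nonlinear shrinkage of the covariance matrix for portfolio selection: Markowitz meets Goldilocks. \emph{Rev. Financ. Stud.} 30 (2017).
\bibitem{GPS} L. Goldberg, A. Papanicolaou, A. Shkolnik. The dispersion bias. \emph{SIAM J. Financial Math.} 13 (2022).
\bibitem{LMS} R. Lecoiu, D. Mukherjee, P. Sur. Self-distillation is optimal among spectral shrinkage estimators. arXiv:2605.17778.
\bibitem{LGH} T. Lu, G. J. Goodhill, H. Hu. Optimal spectral shrinkage via Krylov approximation. arXiv:2611.02122.
\bibitem{LH} H. Li, J. Huang. Spectrally-corrected and regularized global minimum variance portfolio for spiked model. arXiv:2308.04246.
\bibitem{Joh} I. M. Johnstone. On the distribution of the largest eigenvalue in principal components analysis. \emph{Ann. Statist.} 29 (2001).
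\bibitem{BS} J. Baik, J. W. Silverstein. Eigenvalues of large sample covariance matrices of spiked population models. \emph{J. Multivariate Anal.} 97 (2006).
\bibitem{Rob} H. Robbins. Asymptotically subminimax solutions of compound statistical decision problems. \emph{Proc. Second Berkeley Symp.} (1951).
\bibitem{Mio} L. Miolane. Fundamental limits of low-rank matrix estimation: the non-symmetric case. arXiv:1702.00473.
\bibitem{BM} J. Barbier, N. Macris. The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference. \emph{Probab. Theory Related Fields} 174 (2019).
\bibitem{CMX} H.-B. Chen, J.-C. Mourrat, J. Xia. Statistical inference of finite-rank tensors. \emph{Ann. H. Lebesgue} 5 (2022).
\bibitem{BB} M. Brennan, G. Bresler. Reducibility and statistical-computational gaps from secret leakage. arXiv:2005.08099.
\bibitem{PWBM} A. Perry, A. S. Wein, A. S. Bandeira, A. Moitra. Optimality and sub-optimality of PCA I: spiked random matrix models. \emph{Ann. Statist.} 46 (2018).
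\bibitem{BKMMZ} J. Barbier, F. Krzakala, N. Macris, L. Miolane, L. Zdeborov\'a. Optimal errors and phase transitions in high-dimensional generalized linear models. \emph{Proc. Natl. Acad. Sci.} 116 (2019).
\bibitem{Aub} B. Aubin, A. Maillard, J. Barbier, F. Krzakala, N. Macris, L. Zdeborov\'a. The committee machine: computational to statistical gaps in learning a two-layers neural network. \emph{NeurIPS} (2018).
\bibitem{Mou} J.-C. Mourrat. Hamilton--Jacobi equations for finite-rank matrix inference. \emph{Ann. Appl. Probab.} 30 (2020).
\bibitem{YB} Y. Yang, A. Barron. Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.} 27 (1999).
\bibitem{ZSF} X. Zhong, C. Su, Z. Fan. Empirical Bayes PCA in high dimensions. \emph{J. R. Stat. Soc. B} 84 (2022).
\bibitem{WV} Y. Wu, S. Verd\'u. Optimal phase transitions in compressed sensing. \emph{IEEE Trans. Inform. Theory} 58 (2012).
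\bibitem{PP} M. Payar\'o, D. P. Palomar. Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. \emph{IEEE Trans. Inform. Theory} 55 (2009).
\bibitem{RPD} G. Reeves, H. D. Pfister, A. Dytso. Mutual information as a function of matrix SNR for linear Gaussian channels. \emph{Proc. IEEE ISIT} (2018).
\bibitem{Bar} J. Barbier. Overlap matrix concentration in optimal Bayesian inference. \emph{Inf. Inference} 10 (2021).
\bibitem{AFP} L. Ambrosio, N. Fusco, D. Pallara. \emph{Functions of Bounded Variation and Free Discontinuity Problems}. Oxford University Press, 2000.
\bibitem{JaM} A. Javanmard, A. Montanari. State evolution for general approximate message passing algorithms, with applications to spatial coupling. \emph{Inf. Inference} 2 (2013).
\bibitem{GB} C. Gerbelot, R. Berthier. Graph-based approximate message passing iterations. \emph{Inf. Inference} 12 (2023).
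\bibitem{GWSV} D. Guo, Y. Wu, S. Shamai, S. Verd\'u. Estimation in Gaussian noise: properties of the minimum mean-square error. \emph{IEEE Trans. Inform. Theory} 57 (2011).
\end{thebibliography}

\end{document}
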